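# THE PRICE OF REPLACING RANDOMIZATION BY FINITE MEMORY IN CONSTRAINED SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semi-Markov decision process with finitely many states and actions, one time-average constraint, and a state accessible under every simple policy. An optimal stationary policy generally tosses a coin. We ask how much reward is lost when the coin is replaced by a memory with $M$ values, updated deterministically from the observed states. It is assumed that the constraint level lies inside an increasing linear piece of the optimal reward curve, and that the Lagrangian-optimal actions, at the states they can reach, do not all have deterministic outcomes.

The answer depends on the arithmetic of the transition probabilities of these actions. For almost every constraint level, the loss decays exactly exponentially in $M$ if they are all algebraic, and faster than every exponential otherwise. If one of them lies in a certain set of full measure, the loss is $M^{-(\kappa+o(1))M}$, where $\kappa$ is the value of an explicit linear program. For bang-bang flow control of an $M/M/1/N$ queue between windows $n\ge1$ and $n+1$, we have $\kappa=n$. If the traffic intensity is a fraction $u/v$ in lowest terms, the loss for almost every level is instead $(u+v)^{-2nM}$, up to a factor polynomial in $M$.

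CONSTRAINED OPTIMIZATION; NON-RANDOMIZED POLICIES; FINITE MEMORY; BANG-BANG CONTROL; FLOW CONTROL; DIOPHANTINE APPROXIMATION

## 1. Introduction

Beutler and Ross [3], extending [2], showed that a semi-Markov decision process (SMDP) with one time-average constraint has an optimal stationary policy that tosses a coin in at most one state. For the flow control of a queue they gave two implementations. The first avoids the coin by running the source at an intermediate rate in one state. The second keeps the source fully on or fully off, and accepts the coin. Both are memoryless. This suggests a third possibility: keep the bang-bang actions, forbid the coin, and give the controller a finite memory. How much reward is then lost?

A controller with memory can extract randomness from the transitions of the process itself. We find that its efficiency in doing so is an arithmetic property of the law of motion. Under the hypotheses of Section 2, and for almost every constraint level, a loss of $\varepsilon$ requires of the order of $\log(1/\varepsilon)$ memory values when the relevant transition probabilities are algebraic. A single transcendental probability reduces this to $o(\log(1/\varepsilon))$. For almost every value of such a probability, the requirement is
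$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\kappa\log\log(1/\varepsilon)},$$
where $\kappa$ depends only on which transitions are possible under the Lagrangian-optimal actions.

Section 2 states the main theorem and proves its lower bounds. Section 3 constructs the policies, and Section 4 supplies the number theory that determines their accuracy. Section 5 treats flow control, where we also find the exact exponent for every rational traffic intensity.

Ross [18] and Altman and Shwartz [1] remove randomization by time-sharing, which in general needs unbounded memory. Delgrange et al. [7] study the computation of non-randomized policies with a prescribed memory, and McMahan [16] gives approximation algorithms for deterministic policies over a finite horizon. We know of no earlier determination of the rate at which the loss vanishes.

The closest work concerns the simulation of one coin by another. Our exponential upper bound combines von Neumann's fair coin [20] with binary expansion, as in Knuth and Yao [11]. Mossel and Peres [17] characterize what finite automata can simulate exactly from a coin of unknown bias. Zhou, Chen and Bruck [21] show that networks of $k$ fair splitters realize exactly the fractions with denominator at most $2^k$, and our rational flow control theorem is a counterpart of that result. The superexponential rate requires other ideas. We borrow Shannon's counting argument [19] and Lupanov's shared tables [15] from circuit theory, and combine them with approximation theorems from [6] and [10]. Gashkov [9] studies the approximation of real numbers by arithmetic circuits. Draper and Saad [8] apply Diophantine approximation to a different problem, the memory needed for entropy-efficient sampling.

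We now describe the model. The state space $S$ and the action sets $\mathscr A(x)$ are finite. Action $a$ in state $x$ leads to state $y$ with probability $P_{xy}(a)$. The sojourn has mean $\tau(x,a)\in(0,\infty)$, expected reward $C(x,a)$ and expected cost $D(x,a)$. As in [3], a policy has average reward and average cost
$$R=\liminf_k\frac{E\sum_{i<k}C(X_i,A_i)}{E\sum_{i<k}\tau(X_i,A_i)},\qquad K=\limsup_k\frac{E\sum_{i<k}D(X_i,A_i)}{E\sum_{i<k}\tau(X_i,A_i)}.\tag{1.1}$$
Let $V(\alpha)$ be the supremum of $R$ over all causal policies, randomized or not, with $K\le\alpha$. A *simple* policy is stationary and non-randomized.

A *policy with $M$ marks* consists of maps $g(x,m)\in\mathscr A(x)$ and $\psi(x,m,y)\in\{1,\dots,M\}$. In state $x$ with mark $m$ it applies $g(x,m)$, and on a jump to $y$ it replaces the mark by $\psi(x,m,y)$. It neither randomizes nor reads the sojourn times. The pairs $(x,m)$, called *nodes*, form a Markov chain. Such a policy is thus a directed graph with at most $M$ nodes over each state. Every node carries an action, and has one arc for each possible next state $y$, leading to a node over $y$.

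The policy is *feasible* if $K\le\alpha$ from every initial node. Let $V_M(\alpha)$ be the greatest reward attained by a feasible policy with $M$ marks, from any initial node. Our subject is the *loss*
$$\ell_M(\alpha)\triangleq V(\alpha)-V_M(\alpha).\tag{1.2}$$
Throughout, the model is fixed and known exactly, and $M\to\infty$.

## 2. The loss under finite memory

We retain the accessibility assumption of [3].

*Hypothesis* 2.1. Under every simple policy, state $0$ is accessible from every state.

For a multiplier $\gamma>0$, let $J$ be the greatest average of $C-\gamma D$ over all policies. By [3], Theorem 2.6, there is a vector $h$ such that
$$\Delta(x,a)\triangleq h(x)-C(x,a)+\gamma D(x,a)+J\tau(x,a)-\sum_yP_{xy}(a)h(y)\ge0,\tag{2.1}$$
with equality for at least one action in each state. Fix such an $h$, and call $a$ *conserving* at $x$ if $\Delta(x,a)=0$.

*Hypothesis* 2.2. For some $\gamma>0$ there are simple policies $g^-$ and $g^+$, using only conserving actions, with $K(g^-)<K(g^+)$. The level $\alpha$ lies in $I\triangleq(K(g^-),K(g^+))$.

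This is the case in which the proof of [3], Theorem 2.8, resorts to the coin, and that proof gives $V(\alpha)=J+\gamma\alpha$ on $I$. Every level interior to an increasing linear piece of $V$ arises in this way.

Let $\Gamma$ be the set of conserving pairs $(x,a)$ for which $x$ can be reached from $0$ by conserving actions. Put
$$\mathscr P\triangleq\{P_{xy}(a):(x,a)\in\Gamma,\ y\in S\}\cap(0,1).$$
We require that there be some randomness to extract.

*Hypothesis* 2.3. $\mathscr P$ is not empty.

For $(x,a)\in\Gamma$, let $e(x,a)$ be one less than the number of possible next states. Define $\kappa$ as the maximum of $\sum_\Gamma e(x,a)z(x,a)$ over $z\ge0$ on $\Gamma$, subject to
$$\sum_a z(x,a)\le1,\qquad \sum_a z(x,a)\le\sum_{(x',a'):\,P_{x'x}(a')>0}z(x',a')\qquad\text{for all }x.\tag{2.2}$$
Some closed walk of conserving transitions passes through a pair with $e\ge1$. Its visit counts, scaled down, satisfy (2.2), so $\kappa>0$. If each state has a conserving action maximizing $e$, and these actions together form an irreducible chain on $S$, then $\kappa$ is simply the number of transitions of that chain minus the number of states.

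*Theorem* 2.4. Assume Hypotheses 2.1–2.3.

(i) If every member of $\mathscr P$ is algebraic, there are constants $0<c<c'$ such that, for almost every $\alpha\in I$,
$$e^{-c'M}\le\ell_M(\alpha)\le e^{-cM}\qquad\text{for all large }M.$$

(ii) If some member of $\mathscr P$ is transcendental, then for every $\alpha\in I$ and every $c$, we have $\ell_M(\alpha)\le e^{-cM}$ for all large $M$.

(iii) There is a set $\Theta\subset(0,1)$ of full measure, independent of the model, with the following property. If $\mathscr P$ meets $\Theta$, then for almost every $\alpha\in I$,
$$\ell_M(\alpha)=M^{-(\kappa+o(1))M}.$$

The upper bounds hold for every $\alpha\in I$. The lower bound in (iii) holds whatever $\mathscr P$ may be.

The remainder of this section proves the lower bounds. By a *class* we mean a closed communicating class of nodes of a policy with $M$ marks. Let $\nu(x,a)$ be its stationary state-action frequencies, so that its reward and cost are $R=\sum\nu C/\sum\nu\tau$ and $K=\sum\nu D/\sum\nu\tau$. When (2.1) is summed against $\nu$, the terms in $h$ cancel, leaving
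$$V(\alpha)-R=\gamma(\alpha-K)+\frac{\sum\nu\Delta}{\sum\nu\tau}.\tag{2.3}$$
Call a class *conserving* if all its actions are. The states of any class are closed under some simple policy, and hence include $0$. A conserving class therefore uses only pairs in $\Gamma$. Let $\mathscr K_M$ be the finite set of costs of conserving classes.

*Lemma* 2.5. There is a constant $c$ such that, for almost every $\alpha\in I$ and all large $M$,
$$\ell_M(\alpha)\ge\min\Big\{\frac{\gamma}{M^2|\mathscr K_M|},\ e^{-cM}\Big\}.\tag{2.4}$$

*Proof.* Every class of a feasible policy has $K\le\alpha$, and the reward from any initial node is a weighted mean of the rewards of the classes. It therefore suffices to bound (2.3) for a class with $K\le\alpha$.

Suppose the class has a non-conserving node. Some node has stationary probability at least $1/(|S|M)$, and from it a path of length less than $|S|M$ leads to the non-conserving node. The latter thus has probability at least $e^{-O(M)}$, and the same bound holds for the last term of (2.3).

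If the class is conserving, (2.3) is at least $\gamma\operatorname{dist}(\alpha,\mathscr K_M)$. The levels within $1/(M^2|\mathscr K_M|)$ of $\mathscr K_M$ have measure at most $2/M^2$. The Borel–Cantelli lemma completes the proof. ∎

*Lemma* 2.6. We have $|\mathscr K_M|\le M^{\kappa M}e^{O(M)}$. If every member of $\mathscr P$ is algebraic, then $|\mathscr K_M|\le e^{O(M)}$.

*Proof.* Let a conserving class have $Mz(x,a)$ nodes of type $(x,a)$. Each node has an incoming arc, so $z$ satisfies (2.2). Explore the class breadth first from a node over $0$, recording that node's action. For each arc, record either that it leads to a new node, together with that node's action, or which of the at most $M$ known nodes over its target state it leads to. This record determines the class up to relabeling. The number of arcs of the second kind is
$$1+M\sum e(x,a)z(x,a)\le1+\kappa M,$$
and the rest of the record has $e^{O(M)}$ possibilities. This proves the first bound.

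By the Markov chain tree theorem (see [14]), the stationary probability of a node is proportional to the total weight of the spanning trees directed toward it. Here the weight of a tree is the product of its transition probabilities. Hence $\nu$ is proportional to a vector $W$ in which each entry is a sum of $e^{O(M)}$ products of at most $|S|M$ members of $\mathscr P$.

In the algebraic case, choose an integer $b\ge1$ such that $b\mathscr P$ consists of algebraic integers. Then $b^{|S|M}W(x,a)$ is an integer of the fixed number field $\mathbb Q(\mathscr P)$, and all its conjugates have modulus at most $e^{O(M)}$. The integers of this field form a lattice under the conjugate embedding, so there are $e^{O(M)}$ such numbers. Since $W$ has $|\Gamma|$ entries and determines $K$, the second bound follows. ∎

The two lemmas give all the lower bounds of Theorem 2.4.

## 3. Policies that supply their own coin

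We assemble policies from *routines*. A routine is a piece of a policy graph that uses only pairs in $\Gamma$. It has an entry node over state $0$ and some unattached arcs, called *exits*. From every node an exit is reached in finite mean time. Unless stated otherwise, exits are transitions into $0$.

The *size* of a routine is its greatest number of nodes over one state. Its *duration* is its expected number of transitions, and its *score* is the expected sum of $D-\alpha\tau$ over these transitions.

Suppose all the exits of a routine are attached to its entry. Let any unused nodes follow $g^-$ and point to the entry on a jump to $0$. The resulting policy has a single class, which is conserving. By the renewal-reward theorem and (2.3), it is feasible exactly when the score is non-positive, and then
$$V(\alpha)-R=\gamma\,\frac{|\text{score}|}{\text{mean time between entries}}.\tag{3.1}$$

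Three basic routines have size and duration $O(1)$.

- An *excursion* under $g^\pm$ follows that policy from $0$ until the next visit to $0$. The scores satisfy $\sigma_-<0<\sigma_+$, by Hypothesis 2.2.
- A *trial* with success probability $P_{xy}(a)\in\mathscr P$ travels to $x$, applies $a$, notes whether the next state is $y$, and returns to $0$ under $g^-$. For the journey it uses a conserving simple policy under which $x$ is accessible from $0$. By Hypothesis 2.1, this reaches $x$ in finite mean time. The outcome is independent of the past.
- A *fair toss* repeats pairs of like trials until the two outcomes differ, and reports their order [20].

Running these routines itself incurs cost. We keep that cost independent of the bias being produced by means of the following notion. A *generator* is a family of routines with exits labeled $0$ and $1$, under all of which the state-action trajectory up to the exit has the same law. Its members therefore share one duration and one score. Its size is the greatest size of a member. It *covers an interval within $\varepsilon$* if every point of the interval is within $\varepsilon$ of the probability of exit $1$ for some member.

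*Lemma* 3.1. For each $\alpha\in I$ there is a constant $c_1$ with the following property. If a generator of size $B$ and duration $T$ covers $[\frac13,\frac23]$ within $\varepsilon\le\frac1{12}$, then $\ell_M(\alpha)\le c_1\varepsilon$ for all $M\ge B+c_1(T+1)$.

*Proof.* Let $\sigma_0=O(T)$ be the score of the generator, and put $L_\pm=\lceil L/|\sigma_\pm|\rceil$. Run a member whose probability of exit $1$ is $w$. Follow exit $1$ by $L_+$ excursions under $g^+$, and exit $0$ by $L_-$ excursions under $g^-$. The total size is at most $B+L_++L_-$, and the total score is
$$\sigma_0+wL_+\sigma_++(1-w)L_-\sigma_-.$$
This is affine in $w$ with slope $2L+O(1)$. If $L$ is a sufficiently large constant multiple of $T+1$, it vanishes at a point $w_0$ within $\frac1{12}$ of $\frac12$.

Choose a member with $w$ within $\varepsilon$ of $w_0-\varepsilon$. The score is then non-positive and is $O(L\varepsilon)$. The mean time between entries is at least a constant multiple of $L$, so (3.1) gives the result. ∎

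Information will be stored in the destinations of arcs. The next lemma provides about $\kappa$ free arcs per mark.

*Lemma* 3.2. There is an integer $t_0$ such that, for each positive multiple $t$ of $t_0$, the number $\kappa t$ is an integer and there is a routine, called a *selector*, with these properties. Its size is $t+O(1)$ and its duration is $O(t)$. It has $F$ exits, into arbitrary states, where $\kappa t+1\le F=O(t)$. The probability of each exit is a product of $O(t)$ members of $\mathscr P\cup\{\frac12\}$.

*Proof.* Take a rational maximizer $z$ in (2.2), and choose $t_0$ so that $t_0z$ is integral. Create $t_0z(x,a)$ nodes of each type $(x,a)$. By (2.2), we can attach to every node a distinct incoming arc from among the arcs of these nodes. Each component of the resulting graph contains exactly one cycle. Choose a root on each of the $r$ cycles.

Take $t/t_0$ copies of this graph. In each copy, redirect the arc entering a root to the corresponding root of the next copy; in the last copy, leave it unattached. We obtain a forest of $r$ trees, with at most $t$ nodes over each state. Its number of unattached arcs is
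$$F=t\sum e(x,a)z(x,a)+r=\kappa t+r.$$
The selector chooses a tree by at most $r-1$ fair tosses, each tree having as its probability a power of $\frac12$. It then travels to the state of the root and descends the tree to an exit. ∎

Write $\|\cdot\|$ for distance to the nearest integer. For $d\ge1$ and $H\ge0$ define
$$\delta_d(\theta,H)\triangleq\sup_{\xi\in\mathbb R}\ \min\Big\{\Big\|\xi-\sum_{k=1}^dm_k\theta^k\Big\|:m_k\in\mathbb Z,\ |m_k|\le H\Big\}.\tag{3.2}$$
The following construction reduces the control problem to estimates of this quantity.

*Theorem* 3.3. There is a constant $c$, depending only on the model, with the following property. Let $\theta\in\mathscr P$, let $t$ be a positive multiple of $t_0$, let $s,q\ge1$ be integers, and put $d=\kappa ts$. If
$$2^{q-1}>dH+e^{ct^2},\tag{3.3}$$
there is a generator that covers $[\frac14,\frac34]$ within $2^{-q}\delta_d(\theta,H)$, with
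$$\text{size}\le q(t+c)+ct2^s(t^2+st),\qquad\text{duration}\le c(t^2+st).\tag{3.4}$$

*Proof.* Let $\pi_0,\dots,\pi_{F-1}$ be the exit probabilities of the selector, and put
$$\eta=(1-\theta)\prod_l\pi_l,\qquad\zeta=\eta\sum_{k<sF}\theta^k.$$
Then $\eta\ge e^{-O(t^2)}$. Since $F\ge2$, we also have $\zeta\le\prod_l\pi_l\le\frac14$.

For each $l$ define an *experiment* with outcomes $0,\dots,s-1$ and $*$. It first performs trials and fair tosses that all succeed with probability $\prod_{l'\ne l}\pi_{l'}$; by Lemma 3.2, $O(t^2)$ of them suffice. If they all succeed, it performs $\theta$-trials until the first failure, stopping after at most $sl+s$ of them. The outcome is $i\in\{0,\dots,s-1\}$ if that failure is preceded by exactly $sl+i$ successful $\theta$-trials. In every other case the outcome is $*$. Thus outcome $i$ has probability $\eta\theta^{sl+i}/\pi_l$. The experiment has size and duration $O(t^2+st)$.

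Following Lupanov [15], we build a shared table. It has an entry for every $l$ and every string of bits $(\omega_*,\omega_0,\dots,\omega_{s-1})$. The entry begins at the state into which exit $l$ leads, and returns to $0$ under $g^-$. It then performs experiment $l$ and exits with the bit indexed by the outcome.

A member of the generator is specified by bits $\omega_{j,*}$ and $\omega_{j,k}$, for $1\le j\le q$ and $0\le k<sF$. It makes fair tosses until the first head, and exits with $0$ after $q$ tails. If the first head occurs at toss $j$, it runs the $j$th of $q$ copies of the selector. Exit $l$ of that copy is attached to the table entry with index $l$ and string
$$(\omega_{j,*},\ \omega_{j,sl},\dots,\omega_{j,sl+s-1}).$$
The bits affect the final label but not the trajectory, so this family is a generator. Counting $q$ selectors and $F2^{s+1}$ table entries gives the size in (3.4). The duration bound holds because the first stage makes at most two tosses on average.

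The probability of exit $1$ is
$$w=2^{-q}\Big[(1-\zeta)n_*+\eta\sum_{k<sF}n_k\theta^k\Big],\tag{3.5}$$
where $n_*=\sum_j2^{q-j}\omega_{j,*}$ and $n_k=\sum_j2^{q-j}\omega_{j,k}$. These are arbitrary integers in $[0,2^q)$.

Given $\xi\in[\frac14,\frac34]$, take $n_*=\lfloor2^q(\xi-\zeta/2)/(1-\zeta)\rfloor$, which lies in the permitted range. Write $n_k=2^{q-1}+m_k$. Then (3.5) becomes
$$2^q(w-\xi)=\eta\sum_km_k\theta^k-r$$
for some $r\in[0,1)$ not depending on the $m_k$. Since $d\le sF-1$, we may use (3.2) to choose $m_0,\dots,m_d$ so that $\sum m_k\theta^k$ is within $\delta_d(\theta,H)$ of $r/\eta$, setting the other $m_k$ to zero. Here $|m_k|\le H$ for $k\ge1$, and $|m_0|\le dH+1/\eta+1$. By (3.3), with $c$ large enough, every $n_k$ is in range. Finally $|w-\xi|\le2^{-q}\delta_d(\theta,H)$. ∎

Generators can also be run in series.

*Lemma* 3.4. Suppose a generator of size $B$ and duration $T$ covers $[\frac14,\frac34]$ within $\varepsilon\le\frac1{36}$. Then for every $k\ge1$, a generator of size at most $2kB$ and duration $kT$ covers $[\frac13,\frac23]$ within $(8\varepsilon)^k$.

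*Proof.* The case $k=1$ is clear. Given $\xi\in[\frac13,\frac23]$, choose members of the given generator whose probabilities $w_0$ and $w_1$ are within $\varepsilon$ of $\xi-3\varepsilon$ and $\xi+3\varepsilon$, respectively. Then $w_1-w_0\le8\varepsilon$, and
$$\xi'=\frac{\xi-w_0}{w_1-w_0}\in\Big[\frac13,\frac23\Big].$$
Run a member of the $(k-1)$st generator approximating $\xi'$, and on its exit $i$ run the member with probability $w_i$. The error is multiplied by $w_1-w_0$. The trajectory consists of $k$ independent pieces with the original law, so these routines again form a generator. ∎

## 4. Arithmetic of the law of motion

We need two estimates for (3.2), the first valid for every transcendental number.

*Lemma* 4.1. If $\theta$ is transcendental and $d\ge1$, then $\delta_d(\theta,H)\le H^{-d/4}$ for arbitrarily large $H$.

*Proof.* Results of Davenport and Schmidt [6] and Laurent [12] (see [4], Theorem 4.6) state that, for every $\lambda>1/\lceil d/2\rceil$, there are arbitrarily large $X$ such that
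$$\max_{1\le k\le d}\|x\theta^k\|>X^{-\lambda}\qquad\text{for all integers }0<|x|\le X.$$
The transference theorem ([5], Chapter V, Theorem XVII) gives a constant $c_d$ such that, if this maximum is at least $c_d/H$ for all these $x$, then $\delta_d(\theta,H)\le c_d/X$. Take $\lambda=3/d$ and $H=c_dX^{3/d}$. For large $X$ we have $c_d/X\le H^{-d/4}$. ∎

The second estimate is nearly the best possible, and allows the degree to grow.

*Lemma* 4.2. There is a set $\Theta\subset(0,1)$ of full measure such that, for each $\theta\in\Theta$, all large integers $j$, and all $1\le d\le j^{1/5}$,
$$\delta_d(\theta,2^jZ)\le2^{-jd}Z,\qquad\text{where }Z=(d+1)2^{j/d}.\tag{4.1}$$

*Proof.* We use the following case of Kleinbock and Margulis [10], Theorem 5.2, combined with their Lemma 3.1 and Proposition 3.2. Let $G:\mathbb R\to GL_k(\mathbb R)$ and $0<\rho\le1/k$. Suppose that, for every non-zero exterior product $w$ of integer vectors, the coordinates of $G(\theta)w$ are polynomials in $\theta$ of degree at most $d$, and one of them attains modulus at least $\rho$ on $(0,1)$. Then for $0<\varepsilon\le\rho$, the set of $\theta\in(0,1)$ for which $G(\theta)\mathbb Z^k$ has a non-zero vector of maximum norm less than $\varepsilon$ has measure at most
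$$4dk\,c_0^k\,(\varepsilon/\rho)^{1/d},\tag{4.2}$$
where $c_0$ is an absolute constant.

Take $k=d+1$ and $Y=2^j$, and define the matrix of determinant one
$$G(\theta)(m_0,\dots,m_d)=\Big(Y^d\sum_{i=0}^dm_i\theta^i,\ \frac{m_1}Y,\dots,\frac{m_d}Y\Big).$$
Let $w$ have coordinates $w_E$, indexed by the subsets $E\subset\{0,\dots,d\}$ of a fixed cardinality. The coordinates of $G(\theta)w$ with $0\notin E$ are constant in $\theta$. Those with $0\in E$ are
$$Y^{d+1-|E|}\Big(w_E+\sum_{i\notin E}\pm\,w_{(E\setminus\{0\})\cup\{i\}}\,\theta^i\Big).$$
Every coordinate of $w$ occurs as a coefficient in one of these integer polynomials, so one of them is non-zero. That polynomial is non-zero at one of the points $i/(d+2)$, $1\le i\le d+1$, and there its modulus is at least $(d+2)^{-d}$. Since $Y^{d+1-|E|}\ge1$, we may take $\rho=(d+2)^{-d}$.

Put $\varepsilon=2^{-j/d^2}$. For large $j$ and $d\le j^{1/5}$ we have $\varepsilon\le\rho$, and (4.2) is at most $e^{O(j^{1/5})}2^{-j^{2/5}}$. This is summable over the pairs $(j,d)$. By the Borel–Cantelli lemma, for almost every $\theta$ the first minimum of $G(\theta)\mathbb Z^{d+1}$ is at least $\varepsilon$ for all but finitely many such pairs.

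By Minkowski's second theorem, the product of the successive minima in the maximum norm is at most $1$. The last minimum is therefore at most $\varepsilon^{-d}=2^{j/d}$, and every point of $\mathbb R^{d+1}$ is within $Z$ of the lattice. Applying this to $(Y^d\xi,0,\dots,0)$ gives (4.1). ∎

*Proof of Theorem* 2.4. Only the upper bounds remain. Fix $\alpha\in I$.

(i) In Theorem 3.3 take $t=t_0$, $s=1$ and $H=0$. For large $q$ we obtain a generator of size $O(q)$, bounded duration, and error at most $2^{-q}$. Lemma 3.1 then gives $\ell_M\le e^{-cM}$ for large $M$, with $c>0$ independent of $\alpha$.

(ii) Let $\theta\in\mathscr P$ be transcendental. Take $t=t_0$ and any $s$, so that $d\ge s$. Choose $H$ by Lemma 4.1, very large in terms of $s$, and put $q=\lceil2\log_2H\rceil$. Then (3.3) holds. The generator of Theorem 3.3 has size at most $(t_0+c+1)q$, duration at most $q$, and error at most
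$$H^{-d/4}\le2^{-sq/16}.$$
By Lemmas 3.4 and 3.1, there is a constant $c_2$, independent of $s$ and $H$, such that
$$\ell_M\le c_1\big(8\cdot2^{-sq/16}\big)^k\qquad\text{whenever }M\ge c_2kq.$$
Hence $\limsup_M M^{-1}\log_2\ell_M\le-(s/16-3)/c_2$. Since $s$ is arbitrary, (ii) follows.

(iii) Let $\theta\in\mathscr P\cap\Theta$, and fix $\epsilon\in(0,1)$. Choose a multiple $t$ of $t_0$ with $t\sim\log M$, and put
$$s=\lfloor\log_2M-4\log_2\log M\rfloor,\qquad q=\lfloor(1-\epsilon)M/t\rfloor,\qquad j=\lfloor(1-\epsilon)q\rfloor.$$
Then $d=\kappa ts$ is of order $\log^2M$, so Lemma 4.2 applies for large $M$. The value $H=2^jZ=2^{(1+o(1))j}$ satisfies (3.3). By (3.4), the generator has size at most $(1-\epsilon)M+O(M/\log M)$ and duration $O(\log^2M)$. Lemma 3.1 therefore applies with $M$ marks, and gives
$$\log_2\ell_M\le-(1-o(1))\,jd=-\big((1-\epsilon)^2-o(1)\big)\,\kappa M\log_2M.$$
Letting $\epsilon\to0$ completes the proof. ∎

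## 5. Bang-bang flow control

We now turn to the queue of [3], Section 4, and Lazar [13]. Consider an $M/M/1/N$ queue with service rate $\mu$, whose source is either open, with rate $\beta$, or closed. The source is always open at state $0$, where closing it would stop the process, and always closed at $N$. The reward rate is the arrival rate in use, and the cost rate is the number $x$ of customers. Thus we maximize throughput subject to a bound on the mean number in the system. Hypothesis 2.1 clearly holds.

Put $p=\beta/(\beta+\mu)$. *Window $n$* is the simple policy that opens the source exactly when $x<n$. Its cost $K_n$ is strictly increasing in $n$. We fix $1\le n<N$ and take $I=(K_n,K_{n+1})$.

*Lemma* 5.1. Hypotheses 2.2 and 2.3 hold, with $g^-$ and $g^+$ the windows $n$ and $n+1$. The conserving actions are to open at $x<n$, to close at $x>n$, and either at $x=n$. Moreover, $\mathscr P=\{p,1-p\}$ and $\kappa=n$.

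*Proof.* Put $\varphi(x)=1+h(x)-h(x-1)$ for $1\le x\le N$, and $\varphi(N+1)=0$. Dividing (2.1) by $\tau(x,a)$ and minimizing over $a$ gives
$$\mu\varphi(x)=\mu-J-\gamma x+\beta\varphi(x+1)^+,\qquad1\le x\le N.\tag{5.1}$$
For $1\le x<N$, opening is conserving exactly when $\varphi(x+1)\ge0$, and closing exactly when $\varphi(x+1)\le0$. For $\gamma>0$, backward induction in (5.1) shows that $\varphi$ is strictly decreasing on $\{1,\dots,N\}$.

The gain $J$ is continuous in $\gamma\ge0$, and hence so is $\varphi$. At $\gamma=0$ we have $J<\mu$, so $\varphi(x)>0$ for $1\le x\le N$. Window $1$ has cost $p<1$, so $J\ge-\gamma p$, and (5.1) makes all these values negative for large $\gamma$. Some $\gamma>0$ therefore has $\varphi(n+1)=0$, which gives the stated conserving actions.

The only pairs in $\Gamma$ with $e>0$ are the open pairs at $1,\dots,n$. Each has $e=1$, so $\kappa\le n$. Equality is attained by putting $z=1$ on the pairs used by window $n+1$ at states $0,\dots,n+1$. ∎

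Theorem 2.4 now applies, with $\mathscr P$ algebraic exactly when $\beta/\mu$ is. For rational intensities we can say much more.

*Theorem* 5.2. Let $\beta/\mu=u/v$ in lowest terms, and put $b=u+v$. For almost every $\alpha\in I$ there are positive constants $c,c'$ such that, for all large $M$,
$$c\,M^{-4}\,b^{-2nM}\le\ell_M(\alpha)\le c'M^2\,b^{-2nM}.\tag{5.2}$$

*Proof.* For the lower bound we sharpen Lemmas 2.5 and 2.6. At most $nM$ conserving nodes have two outgoing arcs, and the probabilities of those arcs are $u/b$ and $v/b$.

In a non-conserving class, take a shortest path from the most probable node to the set of non-conserving nodes. Before its end it passes through distinct conserving nodes, so it has probability at least $b^{-nM}$. The loss of such a class is therefore at least a constant times $b^{-nM}/M$.

In a conserving class, the total weight of the trees directed toward any one node is a multiple of $b^{-nM}$. It is at most $1$, being part of the expansion of a product of row sums. The frequencies of opening and closing at state $n$ are therefore in the ratio of two integers in $[0,Mb^{nM}]$. By the balance equations, this ratio determines all the frequencies, and hence $K$. Thus $|\mathscr K_M|\le(Mb^{nM}+1)^2$, and the argument of Lemma 2.5 gives the left side of (5.2).

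For the upper bound, call the path $0,1,\dots,n+1,n,\dots,0$ a *sweep*, the source being open at all states up to $n$. An attempt to follow a sweep needs at most two nodes over each state. It succeeds with probability
$$\theta=(p(1-p))^n=A/B,\qquad A=(uv)^n,\quad B=b^{2n}.$$
The integers $A$ and $B$ are coprime, and $\theta\le\frac14$.

Our routine attempts $k$ sweeps in succession, numbered $0,\dots,k-1$, and exits if they all succeed. If the first deviation occurs in sweep $i$, it returns to $0$ under $g^-$. It then makes $j_i$ excursions under $g^+$ and $j_i'$ under $g^-$, and exits. The digits $j_i,j_i'$ lie in $\{0,\dots,L\}$, for a constant $L$ chosen below. The nodes used after a deviation are shared among all sweeps with the same pair of digits, so the size is $2k+O(1)$. With $r=|\sigma_-|/\sigma_+$, the score is
$$(1-\theta)\sigma_+\Big(\xi_k+\sum_{i<k}\theta^ij_i-r\sum_{i<k}\theta^ij_i'\Big).\tag{5.3}$$
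Here $\xi_k$ accounts for the attempts and the return to $0$. It is independent of the digits and bounded in $k$.

Put $Q=B^{k-1}$. We claim that every $m/Q\in[B,L]$, with $m$ an integer, has the form $\sum\theta^ij_i$. This amounts to solving
$$\sum_{i<k}A^iB^{k-1-i}j_i=m.$$
Since $A$ is invertible modulo $B$, we can choose $j_{k-1},\dots,j_1\in[0,B)$ successively by congruences modulo $B$, so that the remaining unknown $j_0$ is an integer. It equals $m/Q-\sum_{i\ge1}\theta^ij_i$, which lies in $[m/Q-B,\,m/Q]\subset[0,L]$. This proves the claim. Hence (5.3) takes the value
$$(1-\theta)\sigma_+Q^{-1}\,(m-rm'+\xi_kQ)\tag{5.4}$$
for any integers $m,m'\in[BQ,LQ]$.

The number $r$ is a non-constant linear fractional function of $\alpha$. By the Borel–Cantelli lemma, for almost every $\alpha$ there is thus a $c_3>0$ with
$$\|xr\|\ge\frac{c_3}{x\log^2(2x)}\qquad\text{for all integers }x\ge1.$$
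Let $x$ be the largest continued fraction denominator of $r$ not exceeding $Q$. Then $\|xr\|<1/Q$, so $1/x=O(k^2/Q)$. Any $x$ consecutive multiples of $r$ meet every arc of length $3/x$ modulo $1$.

Choose an integer $L_1\ge B$ with $rL_1-\sup_k|\xi_k|\ge B+1$. Then choose $L$ larger than both $L_1+1$ and $r(L_1+1)+\sup_k|\xi_k|$. There is an integer $m'\in[L_1Q,(L_1+1)Q)$ for which $rm'-\xi_kQ$ has fractional part $O(k^2/Q)$. Let $m$ be its integer part. Both $m$ and $m'$ lie in $[BQ,LQ]$, and (5.4) is non-positive and $O(k^2/Q^2)$.

With $M$ marks we may take $k=M/2-O(1)$, so that $Q^{-2}=O(b^{-2nM})$. Equation (3.1) now gives the right side of (5.2). ∎

*Example* 5.3. Take $n=1$, so that the optimal policy of [3] tosses its coin when one customer is present. For almost every $\alpha\in I$, the loss with $M$ marks behaves as follows.

| Traffic intensity $\beta/\mu$ | Loss $\ell_M(\alpha)$ |
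|---|---|
| $1$ | $4^{-M}$, up to a polynomial factor |
| $2/3$ | $25^{-M}$, up to a polynomial factor |
| $1/\sqrt2$ | between $e^{-c'M}$ and $e^{-cM}$ |
| $1/e$ | eventually below every exponential |
| almost every value | $M^{-(1+o(1))M}$ |

*Remark.* We have not determined the exact exponent for irrational algebraic intensities. The set $\Theta$ is obtained by a measure argument, and we do not know whether it contains any particular constant such as $1/e$.

## References

[1] ALTMAN, E. AND SHWARTZ, A. (1993) Time-sharing policies for controlled Markov chains. *Operat. Res.* **41**, 1116–1124.

[2] BEUTLER, F. J. AND ROSS, K. W. (1985) Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.* **112**, 236–252.

[3] BEUTLER, F. J. AND ROSS, K. W. (1986) Time-average optimal constrained semi-Markov decision processes. *Adv. Appl. Prob.* **18**, 341–359.

[4] BUGEAUD, Y. (2015) Exponents of Diophantine approximation. arXiv:1502.03052.

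[5] CASSELS, J. W. S. (1957) *An Introduction to Diophantine Approximation.* Cambridge University Press.

[6] DAVENPORT, H. AND SCHMIDT, W. M. (1969) Approximation to real numbers by algebraic integers. *Acta Arith.* **15**, 393–416.

[7] DELGRANGE, F., KATOEN, J.-P., QUATMANN, T. AND RANDOUR, M. (2020) Simple strategies in multi-objective MDPs. In *Proc. TACAS 2020*, Springer, 346–364.

[8] DRAPER, T. L. AND SAAD, F. A. (2026) Space-entropy lower bounds for random sampling. arXiv:2607.14503.

[9] GASHKOV, S. B. (1990) On the complexity of approximate computation of real numbers by circuits and formulas in various rational bases (in Russian). *Diskret. Mat.* **2**.

[10] KLEINBOCK, D. Y. AND MARGULIS, G. A. (1998) Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. Math.* **148**, 339–360.

[11] KNUTH, D. E. AND YAO, A. C. (1976) The complexity of nonuniform random number generation. In *Algorithms and Complexity*, ed. J. F. Traub, Academic Press, New York, 357–428.

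[12] LAURENT, M. (2003) Simultaneous rational approximation to the successive powers of a real number. *Indag. Math.* **14**, 45–53.

[13] LAZAR, A. A. (1983) The throughput time delay function of an $M/M/1$ queue. *IEEE Trans. Inf. Theory* **29**, 914–918.

[14] LEIGHTON, F. T. AND RIVEST, R. L. (1986) Estimating a probability using finite memory. *IEEE Trans. Inf. Theory* **32**, 733–742.

[15] LUPANOV, O. B. (1956) On rectifier and contact-rectifier circuits (in Russian). *Dokl. Akad. Nauk SSSR* **111**, 1171–1174.

[16] MCMAHAN, J. (2024) Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.

[17] MOSSEL, E. AND PERES, Y. (2005) New coins from old: computing with unknown bias. *Combinatorica* **25**, 707–724.

[18] ROSS, K. W. (1989) Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operat. Res.* **37**, 474–477.

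[19] SHANNON, C. E. (1949) The synthesis of two-terminal switching circuits. *Bell System Tech. J.* **28**, 59–98.

[20] VON NEUMANN, J. (1951) Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12**, 36–38.

[21] ZHOU, H., CHEN, H.-L. AND BRUCK, J. (2012) Synthesis of stochastic flow networks. arXiv:1209.0724.
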